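# Exact Convergence Rates of Deep Convolutional Neural Networks: The Logarithmic Factor for Additive Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Cheng proved that least squares over a deep convolutional network with one fully connected layer learns sums of $m$ Lipschitz-$\alpha$ ridge functions at a rate one logarithm above the minimax rate. We show that this logarithm cannot be removed, and we find its constant. For every target, every design density bounded above and below, and bounded noise of variance $V$, the mean squared error of every empirical risk minimizer is asymptotic to
$$\frac{8m\alpha V}{9(1+2\alpha)}\;n^{-\frac{2\alpha}{1+2\alpha}}\log n .$$
No choice of width makes the estimator minimax optimal: the best worst-case order is $(\log n/n)^{2\alpha/(1+2\alpha)}$. The loss is governed by the bound on the output weights. It disappears when that bound is lowered to the size used for approximation.

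## 1 Introduction

Convergence rates for neural network estimators usually match minimax lower bounds only up to logarithms. An upper bound cannot tell whether these logarithms come from the proof or from the estimator. We settle this question for the convolutional estimator of Fang and Cheng (2023).

Building on Zhou (2020) and Fang et al. (2020), Fang and Cheng studied targets $\sum_{j=1}^m g_j(\xi_j\cdot x)$. They obtained the upper bound $n^{-2\alpha/(1+2\alpha)}\log n$ and the minimax lower bound $n^{-2\alpha/(1+2\alpha)}$. The later rates of Yang et al. (2024) for multi-channel networks also contain logarithms. For suitable fully connected networks, Ou and Bölcskei (2024) and Nagler (2026) obtained rates with no logarithm. One might therefore expect a finer analysis to close the gap here as well.

Several earlier results point the other way. Redundant units in a network of fixed size can overfit by order $\log n/n$ (Hagiwara, 2002; Fukumizu, 2003), and this effect depends on the size of the weights (Hagiwara and Fukumizu, 2008). Shen et al. (2020) found the minimax order for univariate free-knot splines. They observed that a continuous linear spline needs three inner knots to form a spike, and that a full logarithm appears at that point. Kur and Rakhlin (2021) bounded the error of least squares from below at every target, for convex classes and up to constants. None of these results determines the risk in the present problem, where the class is nonconvex, its width grows, and its features are learned.

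Our contributions are the following.

- We prove a local covering number bound with a sharp leading constant. It allows the learned features to be nonlinear, nearly parallel, and to cancel one another.
- We determine the asymptotic mean squared error, including its constant, at every additive ridge target.
- We determine the order of the worst-case error for every width and sample size, and show that a smaller bound on the output weights restores the minimax rate.

## 2 Problem setting

Fix integers $d\ge3$, $2\le S\le d$, $m\ge1$ and $J\ge\lceil\frac{md-1}{S-1}\rceil$. Fix $0<\alpha\le1$, $G,L,M>0$ and $B\ge\max\{4^S,4G\}$. Every value of $B$ used by Fang and Cheng satisfies this inequality.

Let $\sigma(t)=\max\{t,0\}$ and let $\mathcal X$ be the unit ball of $\mathbb R^d$. The convolutional layers are
$$h^{(0)}(x)=x,\qquad h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big)\in\mathbb R^{d+jS},\qquad 1\le j\le J.$$
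The filter $w^{(j)}$ is supported in $\{0,\dots,S\}$ and has $\|w^{(j)}\|_\infty\le B$. The bias has $\|b^{(j)}\|_\infty\le2((S+1)B)^j$, and its entries other than the first $S$ and last $S$ are equal. Write $\theta$ for all these parameters.

The last layer reads the *features* $u_j(x)=(h^{(J)}(x))_{jd}$, $1\le j\le m$. With $k=2N+3$ and $K=mk$, the hypothesis space is
$$\mathcal H=\Big\{\sum_{j=1}^m\sum_{i=1}^k c_{j,i}\,\sigma(F_{j,i}u_j-b_{j,i}):\ |c_{j,i}|\le A,\ |F_{j,i}|\le1,\ |b_{j,i}|\le2((S+1)B)^{J+1}\Big\},$$
where $\theta$ also varies. The space of Fang and Cheng is the case $A=BN$. We allow
$$A_N\le A\le BN,\qquad A_N:=\max\{G,\ 2N\min(2G,LN^{-\alpha})\}.$$
All proofs also apply if every $F_{j,i}$ is fixed at $1$.

The features take values in a fixed interval $[0,R]$, $R\ge1$, and are uniformly Lipschitz in $\theta$. Each $f\in\mathcal H$ can be written as
$$f=\sum_{j=1}^m s_j(u_j),\qquad s_j(t)=\text{affine}+\sum_{i=1}^k c_i\sigma(t-b_i),\quad |c_i|\le A,\quad 0<b_i\le R,\tag{1}$$
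where the affine part has coefficients $O(NA)$. We call the $b_i$ *knots* and the functions $\sigma(u_j-b_i)$ *ramps*.

### 2.1 Statistical learning framework

The sample $D=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathcal X\times[-M,M]$ with regression function $f_\rho$. Put $\epsilon_i=y_i-f_\rho(x_i)$. We write $P$ and $P_n$ for population and empirical means, $\|\cdot\|_\rho$ and $\|\cdot\|_n$ for the corresponding $L^2$ norms, and $\langle\epsilon,g\rangle_n=\frac1n\sum_i\epsilon_ig(x_i)$.

Let $\hat f$ be any measurable choice of minimizer over $\mathcal H$ of $\mathcal E_D(f)=\frac1n\sum_i(f(x_i)-y_i)^2$. Let $\pi$ denote clipping to $[-M,M]$. The mean squared error is
$$\mathcal R(\rho)=\mathbb E\|\pi\hat f-f_\rho\|_\rho^2 .$$
We will use $\mathcal E_D(\pi f)\le\mathcal E_D(f)$ and
$$\mathcal E_D(f_\rho)-\mathcal E_D(f_\rho+g)=2\langle\epsilon,g\rangle_n-\|g\|_n^2.\tag{2}$$

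### 2.2 Additive ridge functions

The class $\Theta$ consists of the functions $\sum_{j=1}^m g_j(\xi_j\cdot x)$ with $0<\|\xi_j\|\le1$, $\|g_j\|_\infty\le G$ and $|g_j(t)-g_j(t')|\le L|t-t'|^\alpha$ on $[-1,1]$. By rescaling and reflecting the $g_j$, we may assume that the $\xi_j$ are unit vectors and that parallel ones are equal.

Let $\mathcal M$ be the set of distributions with $f_\rho\in\Theta$. We call $\rho\in\mathcal M$ *regular* if $x$ has a density on $\mathcal X$ between two positive constants and $\operatorname{Var}(y\mid x)=V$ for a constant $V>0$.

Throughout,
$$\ell=\log\Big(e+\frac{nA^2}{N^3}\Big),\qquad r^2=\frac{K\ell}{n},\qquad \delta^2=\frac Nn .$$
Constants $c,C>0$ do not depend on $n,N,A$. In statements about a fixed regular $\rho$ they may depend on $\rho$.

Our asymptotic statements concern sequences $(n,N,A)$ with
$$\ell\to\infty,\qquad N^{-2\alpha}=o(r^2).\tag{3}$$
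Along such a sequence $n/N\to\infty$, $\ell\le C\log n$, $\delta=o(r)$, and eventually $N\ge n^{1/4}$. "With high probability" means with probability $1-O(e^{-N})$, which is $1-o(r^2)$. All $o(\cdot)$ terms are uniform over $\mathcal H$.

## 3 Main results

Proofs not given in this section are in the appendix.

### 3.1 Covering number analysis of deep convolutional neural networks

We begin with the construction of Fang et al. (2020), with weight bounds that are uniform over $\Theta$.

**Lemma 3.1.** *Let $f\in\Theta$. There are admissible convolutional layers for which every $\sigma(\xi_j\cdot x-t)$ with $|t|\le2$ is an admissible unit on feature $j$. For each $N_0\le N$, some combination of $2N_0+2$ such units per feature, with coefficients bounded by $A_N$, is uniformly within $mLN_0^{-\alpha}$ of $f$.*

Let $\mathcal N(t,\mathcal H)$ be the covering number in the supremum norm.

**Lemma 3.2.** *For $0<t\le1$,*
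$$\log\mathcal N(t,\mathcal H)\le CN\log\Big(e+\frac A{Nt}\Big)+C\log\frac{eN}t .$$
*The net can be chosen inside $\mathcal H$, using at most $(eN/t)^C$ values of $\theta$.*

For $N\le n$, fix such a net $\mathcal H'$ of radius $\delta$. Then
$$\log|\mathcal H'|\le C(N\ell+\log n),\qquad\int_0^\delta\sqrt{1+\log\mathcal N(t,\mathcal H)}\,dt\le C\delta\sqrt{N\ell+\log n}.\tag{4}$$

To obtain a sharp constant we need a geometric fact. A sum of ridge functions cannot concentrate in the middle of a slab unless at least three of its kinks run along the slab. Put $\Phi(y)=\min\{y^2,1\}$.

**Lemma 3.3.** *Let $U\subset\mathbb R^d$ be a convex body and $t$ an affine function with $t(U)=[-1,1]$. Call $U\cap\{|t|=1\}$ the ends of $U$. Take at most $m$ nonconstant affine functions $l_j$, each attaining its maximum and minimum over $U$ on the ends. Let $h$ be an affine function plus a finite linear combination of ramps $\sigma(l_j-b)$.*

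*Suppose that at most two of the ramps have a hyperplane $\{l_j=b\}$ that meets $U$ but misses the ends. Then, with $c,C$ depending only on $m$ and $d$,*
$$\int_{U\cap\{|t|\le\eta\}}\Phi(h)\,dx\le C\eta^c\int_U\Phi(h)\,dx,\qquad0<\eta\le1.$$

The constants depend neither on the number of ramps nor on the angles between the $l_j$. This uniformity lets us apply the lemma to learned features. As a result, only a third of the knots have to be located independently.

**Theorem 3.4.** *Let $\rho$ be regular, and assume (3) and $\ell\ge c\log n$. For each fixed $C_0$, with high probability over the inputs, the set*
$$\{\pi f:\ f\in\mathcal H,\ \|f-f_\rho\|_n\le C_0r\}$$
*is covered by $\exp\{(\frac19+o(1))K\ell\}$ sets of $\|\cdot\|_n$-diameter $o(r)$.*

### 3.2 Oracle inequality for empirical risk minimization

**Theorem 3.5.** *For every distribution $\rho$ on $\mathcal X\times[-M,M]$,*
$$\mathcal R(\rho)\le4\inf_{f\in\mathcal H}\|f-f_\rho\|_\rho^2+C\,\frac{N\ell+\log n}n .$$
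*In particular, $\sup_{\rho\in\mathcal M}\mathcal R(\rho)\le C(N^{-2\alpha}+N\ell/n)$.*

The next two lemmas bound, from above and below, how much noise the network can fit. For regular $\rho$ put $a=\sqrt{2V/9}$.

**Lemma 3.6.** *Let $\rho$ be regular and assume (3). With high probability the following hold for all $f\in\mathcal H$.*

*(a) $|\langle\epsilon,g\rangle_n|\le Cr\|g\|_n+o(r^2)$, both for $g=f-f_\rho$ and for $g=\pi f-f_\rho$.*

*(b) $\|\pi f-f_\rho\|_n=(1+o(1))\|\pi f-f_\rho\|_\rho+o(r)$.*

*(c) If $\ell\ge c\log n$ and $\|f-f_\rho\|_n\le C_0r$ with $C_0$ fixed, then*
$$\langle\epsilon,\pi f-f_\rho\rangle_n\le ar\|\pi f-f_\rho\|_n+o(r^2).$$

**Lemma 3.7.** *Let $\rho$ be regular and assume (3). With probability tending to one,*
$$\mathcal E_D(f_\rho)-\min_{f\in\mathcal H}\mathcal E_D(f)\ge(a^2-o(1))r^2 .$$

The constant arises as follows. With $K$ units one can form $K/3$ hat functions. The bound $A$ limits how narrow a useful hat can be, which leaves about $e^{\ell/3}$ candidate locations for each. The best of these lowers the empirical risk by about $2V(\ell/3)/n$.

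### 3.3 Mean squared error

**Theorem 3.8.** *Let $\rho$ be regular. Suppose that $nA^2/N^3\ge n^c$ for some $c>0$, and that $N^{-2\alpha}=o(N\log n/n)$. Then, for every choice of empirical risk minimizer, as $n\to\infty$,*
$$\mathcal R(\rho)=\Big(\frac29+o(1)\Big)\,V\,\frac{m(2N+3)}n\,\log\frac{nA^2}{N^3}.$$

*Proof.* The assumptions give (3) and $\ell\ge c\log n$. By Lemma 3.1, some $f_*\in\mathcal H$ has $\|f_*-f_\rho\|_\infty=o(r)$. Since $\mathcal E_D(\hat f)\le\mathcal E_D(f_*)$, identity (2) and Lemma 3.6(a) give
$$\|\hat f-f_\rho\|_n^2\le Cr\|\hat f-f_\rho\|_n+o(r^2).$$
Hence $\|\hat f-f_\rho\|_n\le C_0r$ with high probability.

Let $g=\pi\hat f-f_\rho$. Clipping does not increase the empirical risk. So Lemmas 3.7 and 3.6(c) give, with probability tending to one,
$$a^2r^2-o(r^2)\le2\langle\epsilon,g\rangle_n-\|g\|_n^2\le2ar\|g\|_n-\|g\|_n^2+o(r^2).$$
This says that $(\|g\|_n-ar)^2=o(r^2)$. By Lemma 3.6(b), $\|g\|_\rho^2/r^2\to a^2$ in probability.

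This ratio is bounded by a constant outside an event of probability $o(r^2)$, and it never exceeds $4M^2/r^2$. Its expectation therefore also tends to $a^2$. ∎

**Corollary 3.9.** *Let $N=\lceil n^{1/(1+2\alpha)}\rceil$.*

*(i) If $A=BN^\beta$ with $1-\alpha<\beta\le1$, then for every regular $\rho$,*
$$\mathcal R(\rho)\sim\frac{8m(\alpha+\beta-1)V}{9(1+2\alpha)}\;n^{-\frac{2\alpha}{1+2\alpha}}\log n .$$
*The estimator of Fang and Cheng is the case $\beta=1$.*

*(ii) If $A=A_N$, then $\sup_{\rho\in\mathcal M}\mathcal R(\rho)\le Cn^{-2\alpha/(1+2\alpha)}$.*

*Proof.* In (i), $\ell\sim\frac{2(\alpha+\beta-1)}{1+2\alpha}\log n$, and Theorem 3.8 applies. In (ii), $A_N\le CN^{1-\alpha}$, so $\ell$ is bounded and Theorem 3.5 applies. ∎

The constant in (i) does not depend on the target, the design density, the dimension, the filter length or the depth. It is the same even when $f_\rho=0$.

### 3.4 Lower bound for every width

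We finally show that changing $N$ cannot repair the original estimator.

**Theorem 3.10.** *Let $A=BN$. For all $n,N\ge1$ and every choice of empirical risk minimizer,*
$$\sup_{\rho\in\mathcal M}\mathcal R(\rho)\asymp N^{-2\alpha}+\min\Big\{1,\ \frac Nn\log\Big(e+\frac nN\Big)\Big\}.$$

The first term decreases in $N$ and the second is nondecreasing. They balance at $N\asymp(n/\log n)^{1/(1+2\alpha)}$, which gives the following.

**Corollary 3.11.** *For $A=BN$ and $n\ge2$,*
$$\inf_{N\ge1}\ \sup_{\rho\in\mathcal M}\mathcal R(\rho)\asymp\Big(\frac{\log n}n\Big)^{\frac{2\alpha}{1+2\alpha}}.$$

## 4 Conclusion and discussion

The rate proved by Fang and Cheng is the true rate of their estimator at every regular distribution. Retuning the width lowers the power of the logarithm to $2\alpha/(1+2\alpha)$ and no further. Lowering the bound on the output weights from order $N$ to order $N^{1-\alpha}$ removes the logarithm.

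These results concern global minimizers, bounded noise, and fixed $d$, $m$ and $J$. The remainder terms in Theorem 3.8 decay slowly, so the formula need not be accurate at moderate sample sizes. We have not determined the constant when approximation error and fitted noise have the same order.

## A Appendix: Proof of Main Results

### Proof of Lemma 3.1

Define $W_{jd-i}=(\xi_j)_i$, so that $(W*x)_{jd}=\xi_j\cdot x$. The polynomial $\sum_iW_iz^i$ has degree at most $md-1$. It is therefore a product of $J$ real polynomials of degree at most $S$ (Zhou, 2020), whose coefficients we take as filters.

By Landau's inequality its Mahler measure is at most $\|W\|_2=\sqrt m$. Mahler measure is multiplicative and $J\ge m$, so we may rescale the factors to have measure at most $2$ each. Their coefficients are then at most $2^{S+1}\le B$.

Put $\beta_j=\prod_{i\le j}\|w^{(i)}\|_1$. Take $b^{(1)}=-\beta_1\mathbf 1$, and $b^{(j)}=\beta_{j-1}w^{(j)}*\mathbf 1-\beta_j\mathbf 1$ for $j\ge2$. These biases are admissible, and induction gives $h^{(j)}=w^{(j)}*\dots*w^{(1)}*x+\beta_j\mathbf 1$. Thus $u_j=\xi_j\cdot x+\beta_J$, and the biases $\beta_J+t$ with $|t|\le2$ are admissible in the last layer.

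Interpolate $g_j$ linearly on the mesh of step $1/N_0$ in $[-1,1]$. The error is at most $LN_0^{-\alpha}$, and the slopes are bounded by $N_0\min(2G,LN_0^{-\alpha})$. The interpolant equals $g_j(-1)(\sigma(t+2)-\sigma(t+1))$ plus $2N_0$ ramps. All coefficients are bounded by $A_{N_0}\le A_N$. ∎

### Proof of Lemma 3.2

Each $s_j$ in (1) is a difference of two convex functions whose norms and Lipschitz constants are at most $CNA$. By Lemma A.2, the possible $s_j$ are covered by $e^{CN}$ balls of radius $t_0=A/N$.

For $t<t_0$, apply Lemma A.1 with $Q=\lceil Rt_0/t\rceil$ and any $\mu$. Replace each $\sigma(v-b_i)$ by $(v-b_i)\mathbf 1\{v>a_i\}$, where $a_i$ is the last grid point below $b_i$. This changes $s_j$ by at most $t$. The result lies in one of at most $8^k\binom{4kQ+k}k\le(CQ)^k$ linear spaces of dimension at most $2k+2$.

The intersection of such a space with a ball of radius $2t_0$ is covered by $(Ct_0/t)^{2k+2}$ balls of radius $t$. After adjusting $t$ by a constant factor, the possible $s_j$ therefore have an internal $t$-net of log-cardinality at most $CN\log(e+t_0/t)$.

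Finally, $f$ is $CNA$-Lipschitz in $\theta$, which ranges over a fixed compact set. Combine $m$ nets of radius $t/(2m)$ with a net for $\theta$ of mesh $ct/(NA)$. ∎

### Proof of Lemma 3.3

We use the classical fact that mixed differences annihilate sums of ridge functions (see Pinkus, 2015), together with the hole-filling iteration of Widman (1971). Note that $\Phi(y+y')\le2\Phi(y)+2\Phi(y')$.

Write $U_\kappa=U\cap\{|t|\le\kappa\}$. By convexity, the hypotheses pass from $(U,t)$ to $(U_\kappa,t/\kappa)$. It suffices to find $\kappa=\kappa(m,d)\in(0,1)$ such that always
$$I_{\rm in}:=\int_{U_\kappa}\Phi(h)\le\kappa^{-1}I_{\rm out},\qquad I_{\rm out}:=\int_{U\setminus U_\kappa}\Phi(h).\tag{5}$$
Indeed, (5) gives $I_{\rm in}\le(1+\kappa)^{-1}\int_U\Phi(h)$, and iteration proves the lemma.

Suppose that (5) fails along a sequence of examples with $\kappa\to0$. We show that $I_{\rm in}\le CI_{\rm out}$ along a subsequence, which is a contradiction. Constants below may depend on the subsequence.

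**Normalization.** By John's theorem we may assume that $U$ lies between concentric balls of radii $1$ and $d$. Then $1/d\le\|\nabla t\|\le1$. The convex hull of the inner ball and a point of the farther end contains a ball of radius $1/2$ centered on $\{t=0\}$. After a similarity, we therefore have $t=x_1$, and $U$ contains a fixed ball about $0$ and lies in a fixed cube $[-C,C]^d$.

Pass to a subsequence along which the unit normals of the $l_j$ converge. Call $j$ *parallel* if the limit is $\pm e_1$, and *transversal* otherwise.

Eventually, every hyperplane of a parallel $l_j$ that meets $U_{1/2}$ misses the ends. So at most two ramps have such hyperplanes, and we may assume that these converge to planes $\{t=\text{const}\}$. Choose $\beta\in(0,1/2)$ smaller than the absolute value of any nonzero limiting constant. Using $\sigma(-v)=\sigma(v)-v$, we can write on $U_\beta$
$$h=g+h_0,\qquad h_0=c_1\sigma(\varphi_1)+c_2\sigma(\varphi_2).$$
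Here the $\varphi_i$ are affine and converge to $x_1$, the $c_i$ may vanish, and $g$ is an affine function plus ridge functions of the transversal $l_j$.

Number the transversal indices $1,\dots,\nu-2$. Take vectors $v_1,\dots,v_\nu$ with $l_j$ constant along $v_j$ for $j\le\nu-2$, and put $v_T=\sum_{j\in T}v_j$. Then
$$\sum_{T\subset\{1,\dots,\nu\}}(-1)^{|T|}g(x+v_T)=0.\tag{6}$$
The same holds after adding any affine function to $g$.

**The two ramps are small.** Let $\Lambda=c_1\varphi_1+c_2\varphi_2$. For a small constant $\vartheta$, choose the $v_j$ with $t(v_j)=\vartheta$ and $\|v_j\|\le C\vartheta$. Let $\mathcal B$ be the ball of radius $\vartheta/4$ about $-\vartheta e_1/2$.

Eventually, for $x\in\mathcal B$, all the points $x+v_T$ lie in $U_\beta\setminus U_\kappa$. Also $h_0(x)=0$, while $h_0=\Lambda$ at $x+v_T$ for $T\ne\emptyset$. Applying (6) to $g+\Lambda$ gives
$$\Lambda(x)=-\sum_T(-1)^{|T|}h(x+v_T),\qquad\text{so}\qquad\int_{\mathcal B}\Phi(\Lambda)\le CI_{\rm out}.$$

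Let $\lambda$ be the maximum of $|\Lambda|$ on the cube. Since $\Lambda$ is affine, $|\Lambda|\ge c\lambda$ on a fixed fraction of $\mathcal B$. Hence $\Phi(\lambda)\le CI_{\rm out}$.

On each segment crossing the cube in direction $e_1$, the continuous function $h_0$ is first zero, then affine, then equal to $\Lambda$. Thus $|h_0|\le\lambda$, and
$$I_{\rm in}\le2\int_{U_\kappa}\Phi(g)+CI_{\rm out},\qquad\int_{U_\beta\setminus U_\kappa}\Phi(g)\le CI_{\rm out}.\tag{7}$$

**The transversal part does not concentrate.** Split $U_\kappa$ into at most $2^m$ parts by the signs of $l_j-l_j(0)$ for transversal $j$. Fix one part.

Suppose that $l_j\ge l_j(0)$ there; the other case is symmetric. Let $z$ be a maximizer of $l_j$ lying on an end. By transversality, some $z'\in U$ has $t(z')=0$ and $l_j(z')\le l_j(0)-c\|\nabla l_j\|$. Let $X_j(x)$ be the point of $[z',z]$ at which $l_j$ equals $l_j(x)$. The map $X_j$ is affine with bounded derivative, and $|t(X_j(x))|\ge c$. For $j=\nu-1,\nu$, let $X_j$ be a constant point on an end.

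Use (6) with $v_j=\vartheta^j(X_j(x)-x)$, where $\vartheta$ is a small constant. Each $x+v_T$ is a convex combination of points of $U$, and $x\mapsto x+v_T$ is affine with determinant at least $1/2$. For $T\ne\emptyset$ the smallest index in $T$ dominates, so
$$c\vartheta^\nu-\kappa\le|t(x+v_T)|\le2\vartheta+\kappa .$$
Eventually these points lie in $U_\beta\setminus U_\kappa$. Changing variables gives $\int_{U_\kappa}\Phi(g)\le C\int_{U_\beta\setminus U_\kappa}\Phi(g)$. With (7), this yields $I_{\rm in}\le CI_{\rm out}$. ∎

### Proof of Theorem 3.5

The claim is trivial for $N>n$. Otherwise put $\mathcal L_f=(\pi f(x)-y)^2-(f_\rho(x)-y)^2$. Then $P\mathcal L_f=\|\pi f-f_\rho\|_\rho^2$, $|\mathcal L_f|\le4M^2$ and $P\mathcal L_f^2\le16M^2P\mathcal L_f$. If $f'\in\mathcal H'$ is within $\delta$ of $f$, write
$$(P-2P_n)\mathcal L_f=(P-2P_n)\mathcal L_{f'}+2(P-P_n)(\mathcal L_f-\mathcal L_{f'})+P(\mathcal L_{f'}-\mathcal L_f).$$

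By (4) and Lemma A.3(i), (ii), the first two terms on the right have expected suprema at most $C(N\ell+\log n)/n$. The third is at most $\frac12P\mathcal L_f+3\delta^2$. Now take $f=\hat f$ and use $\mathbb EP_n\mathcal L_{\hat f}\le\inf_{f\in\mathcal H}\|f-f_\rho\|_\rho^2$.

The last assertion follows from Lemma 3.1 and $\log n/n\le C(N^{-2\alpha}+N/n)$. ∎

### Proof of Lemma 3.6(a) and (b)

By (4) and Lemma A.3(ii), with high probability,
$$|\langle\epsilon,f-f'\rangle_n|+|\langle\epsilon,\pi f-\pi f'\rangle_n|\le C\delta r=o(r^2)\quad\text{whenever }\|f-f'\|_\infty\le\delta.\tag{8}$$
It therefore suffices to treat $f\in\mathcal H'$. Part (a) follows from Hoeffding's inequality, conditionally on the inputs, and $\log|\mathcal H'|\le Cnr^2$.

For (b), let $g=\pi f-f_\rho$. Choose $g^\circ$ within $1/\ell$ of $g$ from a supremum-norm net of these functions, and put
$$\psi_g=\operatorname{sign}(g^\circ)\,(|g^\circ|-1/\ell)_+ .$$
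Then $\psi_g$ lies pointwise between $0$ and $g$, and $|g-\psi_g|\le2/\ell$. By Lemma 3.2 there are at most $e^{CN\log\ell}$ functions $\psi_g$.

For $\phi\ge0$, Bernstein's inequality gives, with probability at least $1-2e^{-s}$,
$$|P_n\phi-P\phi|\le\ell^{-1/2}P\phi+C\ell^{1/2}\|\phi\|_\infty\,s/n .$$
Apply this to all $\psi_g^2$ with $s=CN\log\ell$. Apply it also to all $g^2-\psi_g^2$, which take values in $[0,8M/\ell]$, with $s=CN\ell$. Adding the two bounds gives $|P_ng^2-Pg^2|\le\ell^{-1/2}Pg^2+o(r^2)$. ∎

### Proof of Theorem 3.4

Since $\delta=o(r)$, it suffices to partition the functions $f\in\mathcal H'$ with $\|f-f_\rho\|_n\le(C_0+1)r$.

Put $Q=\lceil e^{\ell/3}\rceil$. Apply Lemma A.1 to the empirical distribution of each $u_j$ and the knots of $s_j$. This gives grids $\Gamma_j$ and a function $\chi=\sum_j\chi_j(u_j)$ with $\|\chi\|_n\le C\delta$.

First sort the functions by $\theta$ and by their grids. There are at most $n^C8^K$ classes. Fix one class and one member $f_0$ of it, and let $f$ range over the class. Label the knots of each feature in increasing order.

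**Step 1: placing the knots on a common line.** The activation patterns of the convolutional layers divide $\mathcal X$, up to a null set, into at most $C$ convex bodies $\mathcal C_p$ on which all features are affine. Almost surely no input lies on their boundaries.

Let $\mu_p$ be normalized volume on $\mathcal C_p$. If $u_j$ is nonconstant there, put
$$q_{p,j}(b)=\min\big(\mu_p\{u_j\le b\},\ \mu_p\{u_j>b\}\big).$$
A knot $b_i$ of feature $j$ is *active* in $\mathcal C_p$ if it is interior to $u_j(\mathcal C_p)$. Inactive ramps are affine on $\mathcal C_p$. An active knot has a *position* $q_i=q_{p,j}(b_i)\in(0,\frac12]$ and a *side*, according to whether it exceeds the median of $u_j$. On each side, position is a continuous and strictly monotone function of the knot.

For each nonconstant feature, choose one maximizer and one minimizer on $\mathcal C_p$, and call these points *tips*. The *marks* of $\mathcal C_p$ are the positions of the active knots of $f_0$, together with all numbers $q_{p,j}(u_j(z))$ for tips $z$. In particular, $0$ is a mark.

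The sets $q_{p,j}(\Gamma_j)$ together cut $(0,\frac12]$ into at most $CKQ$ intervals, which we take closed on the right. For an active knot $i$ of $f$, suppressing $p$ in the notation, define:

- $I_i$, the one of these intervals that contains $q_i$;
- $\Delta_i$, the smaller of the distance from $q_i$ to the marks and its distance to the second nearest position of another active knot of $f$, counted with multiplicity over all features;
- $\omega_i=\max\{\Delta_i,|I_i|,n^{-2}\}$.

**Step 2: a short code.** We construct a code with at most $Q^{K/3}(\log n)^{CK}$ values that locates every position $q_i$, in every body, within an interval of length $4\omega_i$.

For each body, record which knots are active, their sides, and the order of their positions merged with the marks. Knots with the same feature and side have a known order, and we break ties consistently with it. So this takes at most $C^K$ values. Also record each $\omega_i$ up to a factor of two.

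A *triple* consists of three active knots that are consecutive in one body, ignoring marks. Its *scale* is the least power of two that is at least
$$\max\{\text{diameter of its three positions},\ \text{smallest of its three }|I_i|,\ n^{-2}\}.$$
Record all scales. The code so far has at most $(\log n)^{CK}$ values.

The *address* of a triple consists of the three half-open dyadic intervals, of length equal to its scale, that contain its positions. One of the three intervals determines the address up to $C$ choices.

Suppose that triples $\tau$ and $\tau'$, possibly from different bodies, share a knot. Pulling their addresses back to the axis of that knot gives two intersecting intervals $I$ and $I'$. Each belongs to a partition that the code already determines. Draw an arrow $\tau\to\tau'$ if the closure of $I'$ contains an endpoint of $I$. In that case the address of $\tau$ determines that of $\tau'$ up to $C$ choices. The larger of the two left endpoints lies in both closures, so there is an arrow in at least one direction.

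Choose one *root* in each strongly connected component that receives no arrow from outside. Distinct roots share no knot, so **there are at most $K/3$ roots**.

Every triple is reachable from a root, and each triple shares knots with at most $C$ others. A spanning forest directed away from the roots, with the choices along its arrows, can therefore be recorded using $C^K$ values.

For each root, record which of its knots has the shortest $I_i$, and record that interval. This determines the address up to $C$ choices, which we also record. If a body contains $\nu$ roots, their recorded intervals form a monotone sequence. The number of such sequences is at most
$$(CKQ)^\nu/\nu!\le Q^\nu e^{CK}.$$
Thus the code has at most $Q^{K/3}(\log n)^{CK}$ values and determines all addresses.

If $\Delta_i$ is attained at a mark, then $q_i$ is within $\omega_i$ of the preceding or the following mark, and we record which. Otherwise $i$ belongs to a triple of diameter at most $2\Delta_i$, whose scale is at most $4\omega_i$. In both cases $q_i$ is located as claimed.

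**Step 3: refining the code.** Let $\eta=(\log n)^{-C_1}$ with $C_1$ a large constant. For each active knot in each body, record which of the following cases holds.

- *Case 1: $\omega_i=|I_i|$.* Narrow the known interval to length at most $|I_i|$. One of its endpoints then lies in the closure of $I_i$, so $C$ further choices identify $I_i$. Let $a_i$ be the left endpoint of the pullback of $I_i$ to the knot axis. The interval $(a_i,b_i)$ contains no point of $\Gamma_j$.
- *Case 2: $\omega_i>|I_i|$.* Using $C/\eta$ choices, identify a dyadic interval containing $q_i$ whose length is in $(\eta\omega_i/2,\eta\omega_i]$. Let $a_i$ be the left endpoint of its pullback. Let $Z_i$ be the set of $x\in\mathcal C_p$ for which $u_j(x)$ lies in that pullback.

The refined code still has at most $Q^{K/3}(\log n)^{CK}$ values. It determines all the $a_i$ and the union $E$ of all the $Z_i$.

**Step 4: the set $E$ is negligible.** Knots in Case 2 with $\omega_i=n^{-2}$ contribute mass at most $CKn^{-2}$. Consider a knot in Case 2 with $\omega_i=\Delta_i$.

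Let $U_i=\mathcal C_p\cap\{|u_j-b_i|\le w\}$, with $w$ chosen so that the heavier half of this slab has $\mu_p$-mass $\Delta_i/4$. This is possible because $\Delta_i\le q_i$. We check the hypotheses of Lemma 3.3 for $t=(u_j-b_i)/w$ and $h=f-f_0$.

For $x\in U_i$ we have $|q_{p,j}(u_j(x))-q_i|\le\Delta_i/4$, so $U_i$ contains no tip. By convexity, each nonconstant feature therefore attains its extrema over $U_i$ on the ends.

Suppose that the hyperplane of an active knot of $f$ or $f_0$ meets $U_i$ but misses its ends. It then misses both convex sets $\mathcal C_p\cap\{t\le-1\}$ and $\mathcal C_p\cap\{t\ge1\}$. Their union contains both tips of the corresponding feature, so the hyperplane separates the two sets. The position of that knot is consequently within $\Delta_i/4$ of $q_i$. By the definition of $\Delta_i$, only $i$ and at most one other knot can have this property. So Lemma 3.3 applies.

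By Brunn's concavity theorem, the density of $t$ under $\mu_p$ is at least $c\Delta_i$ on $[-\frac12,\frac12]$. Since $\mu_p(Z_i)\le\eta\Delta_i$, it follows that $Z_i\subset\{|t|\le C\eta\}$.

No point lies in three slabs $U_i$ of the same feature and body. Otherwise the knot with the largest $\Delta_i$ would have two other positions within $\Delta_i/2$. Summing Lemma 3.3 and using the bounds on the design density, we obtain
$$P[\Phi(f-f_0)\mathbf 1_E]\le C\eta^cP\Phi(f-f_0)+CKn^{-2}.$$

Since $f_\rho^2\le M^2-V$, we have $\Phi(f-f_\rho)\le C(\pi f-f_\rho)^2$, and likewise for $f_0$. Lemma 3.6(b) then gives $P\Phi(f-f_0)\le Cr^2$. For large $C_1$, the last display is eventually at most $r^2/\log^2n$.

We now pass to the empirical measure. The set $E$ is specified by $\theta$ and at most $CK$ dyadic intervals of length at least $n^{-3}$, each with a body, a feature and a side. So the functions $\Phi(f-f_0)\mathbf 1_E$ belong to a nonrandom family of size $e^{CK\log n}$. Lemma A.3(iii) with $\lambda=\log\log n$ gives, with high probability,
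$$\|(\pi f-\pi f_0)\mathbf 1_E\|_n^2\le CP_n[\Phi(f-f_0)\mathbf 1_E]\le\frac{Cr^2}{\log n}+\frac{CK\log n}{n\log\log n}=o(r^2).\tag{9}$$

**Step 5: covering outside $E$.** In each body, replace every active ramp of $f$ by $(u_j-b_i)\mathbf 1\{u_j>a_i\}$. The resulting function $\tilde f$ lies in a linear space of dimension at most $CK$ that is determined by the code.

A ramp changes only where $a_i<u_j<b_i$. In Case 2 this region lies in $E$, and in Case 1 Lemma A.1 applies. So $|f-\tilde f|\le\chi$ outside $E$, and hence $\|(\tilde f-f_\rho)\mathbf 1_{E^c}\|_n\le Cr$.

By a volume bound, the functions $\tilde f\mathbf 1_{E^c}$ with a given code split into $(Cr/\delta)^{CK}$ classes of empirical diameter $\delta$. By (9), the corresponding classes of functions $\pi f$ have diameter $o(r)$. The logarithm of the total number of classes is at most
$$\tfrac K3\log Q+CK\log\log n+C\log n=\big(\tfrac19+o(1)\big)K\ell .\qquad∎$$

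### Proof of Lemma 3.6(c)

By (8), it suffices to treat $f\in\mathcal H'$ with $\|f-f_\rho\|_n\le(C_0+1)r$. Condition on inputs for which Theorem 3.4 holds. Group the functions $g=\pi f-f_\rho$ by their covering set and by $\psi_g$. There are at most $\exp\{(\frac19+o(1))K\ell\}$ groups.

Choose a representative $g_0$ of each group, and write
$$g=\psi_g+(g-g_0)+(g_0-\psi_g).$$
Hoeffding's inequality and union bounds give, with high probability,
$$|\langle\epsilon,\psi_g\rangle_n|\le Cr\sqrt{N\log\ell/n}=o(r^2),\qquad|\langle\epsilon,g-g_0\rangle_n|\le Cr\|g-g_0\|_n=o(r^2).$$

The last term depends only on the group and satisfies $|g_0-\psi_g|\le\min(|g_0|,2/\ell)$. Apply Bernstein's inequality with $s$ equal to $N$ plus the logarithm of the number of groups. This gives
$$\langle\epsilon,g_0-\psi_g\rangle_n\le\sqrt{2Vs/n}\,\|g_0\|_n+\frac{Cs}{n\ell}\le ar\|g\|_n+o(r^2).\qquad∎$$

### Proof of Lemma 3.7

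Choose $N_0=o(N)$ with $N_0^{-\alpha}=o(r)$. Let $f_*$ be the corresponding approximant from Lemma 3.1. The unused units allow $\lfloor2(N-N_0)/3\rfloor$ hat functions on each feature.

Fix $0<\eta<1/4$ and put
$$Q=e^{\ell/3},\qquad n_1=\lceil NQ^{1-\eta}\rceil,\qquad z^2=2(1-2\eta)\log Q .$$
Eventually $Q^3\le2nA^2/N^3\le2B^2n/N$. Hence $\ell n_1/n\to0$ and $N/n_1\to0$.

**Selecting the hats.** For feature $j$, divide $[\frac{j-1}{2m},\frac j{2m}]$ into $n_1$ equal intervals. On each, take the symmetric hat of height one, viewed as a function $\phi$ of $\xi_j\cdot x$. Then $\|\phi\|_\rho^2\asymp1/n_1$.

By Chebyshev's inequality, $\|\phi\|_n^2\ge\frac12\|\phi\|_\rho^2$ except with probability $O(n_1/n)$. By Markov's inequality, with probability tending to one, at least half the hats of each feature have this property. Condition on such inputs.

For each of these hats, Lemma A.3(iv) shows that
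$$\langle\epsilon,\phi\rangle_n\ge z\sqrt{V/n}\,\|\phi\|_n\tag{10}$$
has probability at least $Q^{-(1+\eta)(1-2\eta)}$. Within one feature these events are independent, and their expected number is at least $NQ^{2\eta^2}/2$. With probability tending to one, we can therefore select the permitted number of hats on every feature, all satisfying (10).

Give each selected hat the height
$$\kappa_\phi=z\sqrt{V/n}\big/\|\phi\|_n\le C\sqrt{\ell n_1/n}.$$
Its three output weights are bounded by $Cn_1\kappa_\phi\le CA\sqrt\ell\,Q^{-3\eta/2}=o(A)$, so they are admissible. Moreover,
$$\|\kappa_\phi\phi\|_n^2=Vz^2/n,\qquad2\langle\epsilon,\kappa_\phi\phi\rangle_n-\|\kappa_\phi\phi\|_n^2\ge Vz^2/n .$$

**Interaction between features.** Let $H_j$ be the sum of the scaled hats on feature $j$, and let $j\ne j'$. If $\xi_j=\xi_{j'}$, then $H_jH_{j'}=0$.

Otherwise $(\xi_j\cdot x,\xi_{j'}\cdot x)$ has a bounded density. For any fixed selections of at most $N$ hats on each feature, the two supports then intersect in mass at most $C(N/n_1)^2$. There are at most $e^{CN\ell}$ pairs of selections. By Bernstein's inequality, with high probability all these intersections have empirical mass at most $C(N/n_1)^2+CN\ell/n$. Thus
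$$P_n(H_jH_{j'})\le Cr^2\big(N/n_1+\ell n_1/n\big)=o(r^2).$$

**The total gain.** We have selected $(1+o(1))K/3$ hats. So $H=\sum_jH_j$ satisfies $\|H\|_n\le Cr$ and
$$2\langle\epsilon,H\rangle_n-\|H\|_n^2\ge\tfrac29(1-2\eta)Vr^2-o(r^2).$$
Adding $f_*-f_\rho$ to $H$ changes the left side by $o(r^2)$, by Lemma 3.6(a) and the Cauchy–Schwarz inequality. Since $f_*+H\in\mathcal H$ and $\eta$ is arbitrary, (2) proves the lemma. ∎

### Proof of Theorem 3.10

Here $\ell\asymp\log(e+n/N)$. The upper bound follows from Theorem 3.5 and $\mathcal R\le4M^2$. For the lower bound we first show that
$$\sup_{\rho\in\mathcal M}\mathcal R(\rho)\ge c\big(N^{-2\alpha}+\min\{1,N/n\}\big).\tag{11}$$

Let $x$ be uniform on the segment $[0,e_1]$. On this segment every $\pi f$ with $f\in\mathcal H$ has at most $C_2N$ affine pieces, for an integer constant $C_2$. Let $y=f_\rho(x)$ be a row of $n_1=2C_2N$ equal hats of height $\min(G,M,L/2)\,n_1^{-\alpha}$. This target belongs to $\Theta$. On at least half of the hats' supports, $\pi f$ is affine. Hence $\|\pi f-f_\rho\|_\rho^2\ge cN^{-2\alpha}$ for every $f\in\mathcal H$.

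Next put $n_1=\min(N,n)$, and let $x$ be uniform on the points $ie_1/n_1$, $1\le i\le n_1$. Let $y=\pm M'$ with an independent fair sign, where $M'=\min(M,B/4)$. Any values in $[-M',M']$ at these points can be interpolated by $n_1$ ramps with coefficients at most $4M'n_1\le BN$. Every minimizer therefore equals the sample mean at each observed point. If $\nu$ counts the observations at one point, the Cauchy–Schwarz inequality gives
$$\mathcal R(\rho)\ge M'^2\,\mathbb E\frac{\mathbf 1\{\nu\ge1\}}\nu\ge M'^2\,\frac{\Pr(\nu\ge1)^2}{\mathbb E\nu}\ge c\,\frac{n_1}n .$$
This proves (11).

Suppose now that the ratio of the left side of the theorem to its right side tends to zero along a sequence of triples $(n,N,\hat f)$. By (11), that sequence satisfies (3). Take $x$ uniform on $\mathcal X$ and $y=\pm M$ with an independent fair sign. This distribution is regular.

By (2), Lemma 3.7 and Lemma 3.6(a), we have $\|\pi\hat f\|_n\ge cr$ with probability tending to one. Lemma 3.6(b) then gives $\mathcal R(\rho)\ge cr^2$, a contradiction. ∎

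## Auxiliary Lemmas

**Lemma A.1.** *Let $\mu$ be a probability measure on $[0,R]$ and $Q\ge1$ an integer. There is a family of at most $8^k$ grids on $[0,R]$, each with at most $4kQ$ intervals, with the following property. For any knots $b_1,\dots,b_k\in(0,R]$ there are a grid in the family and a function $\chi$ with*
$$\|\chi\|_\infty\le\frac{AR}{kQ},\qquad\int\chi^2d\mu\le\frac{A^2R^2}{k^2Q^3},$$
*such that, whenever $a_i\le b_i$ and each $(a_i,b_i)$ is free of grid points,*
$$A\sum_i\big|\sigma(t-b_i)-(t-b_i)\mathbf 1\{t>a_i\}\big|\le\chi(t).$$

*Proof.* Take all intervals closed on the right. Using equally spaced points and quantiles, cut $(0,R]$ into at most $2k$ intervals, each of length at most $R/k$ and interior mass at most $1/k$.

If one of these contains $\nu\ge1$ knots, cut it in the same way into at most $2\nu Q$ intervals, each of length at most $R/(k\nu Q)$ and interior mass at most $1/(k\nu Q)$. The grid depends only on the counts $\nu$, which have at most $\binom{3k}k\le8^k$ possible values.

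Let $\chi=A\sum_Ik(I)\,|I|\,\mathbf 1_{\operatorname{int}I}$, where $k(I)$ counts the knots in the final interval $I$. The pointwise and supremum bounds follow directly. Each of the at most $k$ occupied initial intervals contributes at most $(AR)^2/(kQ)^3$ to $\int\chi^2d\mu$. ∎

**Lemma A.2** (Bronshtein, 1976). *The convex functions on $[0,R]$ whose supremum norm and Lipschitz constant are at most $\Lambda$ satisfy $\log\mathcal N(t,\cdot)\le C_R(\Lambda/t)^{1/2}$.*

We also use the following standard inequalities.

**Lemma A.3.** *Let $X_i$ be independent and centered, with $|X_i|\le b$ and $v=\sum_i\mathbb EX_i^2$. The deviation bounds in (i)–(iii) each hold with probability at least $1-e^{-s}$.*

*(i) (Bernstein, Hoeffding.) $\sum_iX_i\le\sqrt{2vs}+bs$. If $|X_i|\le b_i$, then $\sum_iX_i\le(2s\sum_ib_i^2)^{1/2}$.*

*(ii) (Dudley, McDiarmid.) If the functions in $\mathcal F$ are bounded by $b$ and $Z=\sup_{\phi\in\mathcal F}|(P_n-P)\phi|$, then*
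$$\mathbb EZ\le\frac C{\sqrt n}\int_0^b\sqrt{1+\log\mathcal N(t,\mathcal F)}\,dt,\qquad Z\le\mathbb EZ+b\sqrt{2s/n}.$$

*(iii) (Chernoff.) If $0\le\phi\le1$ and $\lambda>0$, then $P_n\phi\le(e^\lambda P\phi+s/n)/\lambda$.*

*(iv) (Kolmogorov; Ledoux and Talagrand, 1991, Lemma 8.1.) For each $\eta>0$ there are $z_0,c_0>0$ such that, whenever $z\ge z_0$ and $zb\le c_0\sqrt v$,*
$$\Pr\Big\{\sum_iX_i\ge z\sqrt v\Big\}\ge e^{-(1+\eta)z^2/2}.$$
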